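\documentclass{article}
\usepackage{amsmath,amssymb}
\usepackage{algorithm,algpseudocode}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Id}{\mathbb{I}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\Err}{\mathsf{Err}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\qedwhite}{\hfill\ensuremath{\Box}}

\title{Exact Communication-Privacy Trade-offs for Linear Workloads under Streaming Differential Privacy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the continual release of linear functions of $d$-dimensional client vectors under central differential privacy (DP), when each client takes part in several rounds and uploads $b\ll d$ bits. Compressed matrix mechanisms exist for this task, but their distance from the best possible protocol was unknown. For large cohorts, we determine the minimax mean square error up to a factor $1+o(1)$, for every workload and every schedule with a bounded number of participations. It is the value of the usual factorization program with one more constraint: a weighted operator-norm bound on the strategy matrix. The formula holds under $(\varepsilon,\delta)$-DP and under R\'enyi DP of a single order. Its lower bound covers nonlinear and biased decoders and stateful clients, as well as interactive protocols that tolerate small coalitions. For prefix sums over $T$ rounds, matching the uncompressed matrix mechanism takes about $T/\ln^2T$ times as many bits as for one mean. The optimality of Gaussian noise is itself a consequence of compression: without a bit budget, and for negligible $\delta$, we construct a mean estimator with half the error of the best compressed protocol.
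\end{abstract}

\section{Introduction}
A server that trains a model by federated learning (FL) receives clipped updates from its clients and publishes a sequence of models. For common optimizers this sequence is $AG$, where row $t$ of $G$ is the sum of the updates in round $t$ and $A$ is a lower-triangular workload matrix. DP-FTRL type optimizers protect the sequence with Gaussian noise that is correlated across rounds through a factorization $A=BC$ \citep{kairouz,denisov,multi}. Because the updates are high-dimensional, clients must also compress them.

\citet{chen24} showed that the two requirements can be met together. They sparsify each update, count the randomness of the mask toward privacy, and prove a R\'enyi DP bound that survives correlated noise and adaptive inputs. Their concern is the leading constant of the mean square error (MSE), and their benchmark is the uncompressed Gaussian mechanism.

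Two questions remain. The first is what the best error is for a given number of bits. The scheme of \citet{chen24} reuses the factorization that is optimal without compression, restarts every epoch, and comes with no lower bound. Another factorization might do better, and so might clients who carry their compression error from one participation to the next.

The second is whether Gaussian noise is the right benchmark. Under $(\varepsilon,\delta)$-DP, its optimality with the sharp constant is known among additive-noise mechanisms \citep{wei}. The known lower bounds for arbitrary mechanisms lose constant factors. Compression errors generally depend on the data, so results about additive noise do not apply to them.

\paragraph{Our contribution.}
We answer both questions for large cohorts and $1\ll b\ll d$. In the simplest case, each round has $n$ new clients with vectors in the unit ball. Theorem~\ref{thm:main} then says that the minimax value of $\E\|\widehat{AG}-AG\|_F^2$ is
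\begin{equation}\label{eq:intro}
(1+o(1))\,d\cdot\min\Big\{\|B\|_F^2:\ A=BC,\ \ \|C\|_{1\to2}\le\mu,\ \ \|C\|_{\rm op}^2\le\tfrac{2b\ln2}{n}\Big\}.
\end{equation}
Here $\|C\|_{1\to2}$ is the largest column norm, and $\mu$ is the sensitivity that unit Gaussian noise can protect. Thus privacy limits the columns of $C$, and communication limits its spectrum. The theorem also treats repeated participation, where it shows that client state does not improve the minimax error.

Next, we evaluate the formula for multi-epoch prefix sums (Corollary~\ref{cor:prefix}). We also show that its privacy constant fails without compression: for one mean and negligible $\delta$, a server that sees the data can halve the error (Theorem~\ref{thm:half}). Compression to $o(d)$ bits therefore has a price that a comparison with the Gaussian mechanism cannot detect.

The main work is the lower bound. A fingerprinting argument shows that an accurate protocol shifts the \emph{mean} of a test statistic, whereas privacy constrains its \emph{tail}. We show by a transportation argument that short messages force this tail to be at least as heavy as that of a shifted Gaussian (Lemma~\ref{lem:tilt}).

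\section{Related Work}
\textbf{FL and distributed mean estimation (DME).}
For one mean, \citet{chen23} found the trade-off under central DP up to logarithmic factors. Exact simulation of Gaussian noise from short messages has been used for private DME by \citet{hegazy}, \citet{liu} and \citet{rowan}. Our upper bound applies their idea in every round. The communication half of Theorem~\ref{thm:cohort} is a matrix version of known information bounds \citep{braverman,barnes}. Exact optimality under \emph{local} DP is studied by \citet{isik}.

\textbf{Streaming DP and DP-FTRL.}
Without its communication constraint, our program is that of \citet{denisov} and, for repeated participation, \citet{multi}. Factorization mechanisms are known to be optimal up to constant factors in several settings \citep{enu,huu,nt}. Sharp constants for classes of additive noise appear in \citet{dsz} and \citet{wei}. We are not aware of an earlier matching lower bound for compressed matrix mechanisms.

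\textbf{Lower-bound techniques.}
Our test is a fingerprinting or score attack \citep{buv,cwz}. The usual way to obtain the factor $\ln(1/\delta)$ is group privacy \citep{su}, which loses a constant. Lemma~\ref{lem:tilt} is a moderate-deviation relative of the Gap-Hamming inequality of \citet{cr}, and we borrow their use of both signs of a correlation. We also use Knothe maps as in transport proofs of entropy inequalities \citep{rioul}, and the conditioning argument of \citet{rt}.

\section{Preliminaries and Setups}
\subsection{Streaming DME with Repeated Participation}
There are $T$ rounds and $m$ cohorts of $n$ clients each. Cohort $c$ is active in a nonempty set $\T_c\subseteq[T]$ of at most $k$ rounds. These sets are public, cover $[T]$, and may overlap. A client $i$ of cohort $c$ holds $G_i\in\R^{T\times d}$, whose row $g_i^{(t)}$ arrives in round $t$, has norm at most $1$, and vanishes for $t\notin\T_c$. Let $G=\sum_iG_i$, and let $A\in\R^{T\times T}$ be lower triangular and invertible. In round $t$ the server publishes row $t$ of an estimate $O$ of $AG$. The MSE is the supremum of $\E\|O-AG\|_F^2$ over inputs.

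\subsection{Protocols and Streaming DP}
Two inputs are neighbors if one is obtained from the other by setting one $G_i$ to zero. This is the relation of \citet{kairouz} and the one used in the proofs of \citet{chen24}. For the output laws $P,Q$ on any two neighbors, we require one of
\[
D_\alpha(P\|Q)\le\varepsilon\quad\text{(R\'enyi DP)},\qquad P(\cdot)\le e^\varepsilon Q(\cdot)+\delta\quad\text{($(\varepsilon,\delta)$-DP)}.
\]
Our scheme satisfies this even when rows are chosen as functions of earlier outputs. Our lower bound needs it only for fixed inputs.

Each client has a seed that is known to the server and independent of the data. Its uploads are functions of its seed, the messages it has received, and all its rows so far. Private coins may be regarded as part of the seed. Uploads are prefix-free, and their \emph{total expected length} is at most $b$ bits per client on every input. The \emph{view} $V_i$ of client $i$ consists of its seed and the messages it sends and receives.

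\begin{definition}[Two classes of protocols]
In a \emph{one-way} protocol, clients receive no messages, and client $i$ has seed $(R_0,R_i)$, where $R_0,R_1,\dots$ are independent. The seed $R_0$ is public and counts as part of the output; the others are hidden.

In a \emph{$q$-interactive} protocol, seeds may be arbitrarily correlated, the server may exchange any number of private messages with clients, and downloads are free. For every set $J$ of at most $q$ clients, $(O,V_J)$ must be private for the clients outside $J$.
\end{definition}
The schemes of \citet{chen24} are one-way. Put $\beta=2b\ln2/n$, and
\[
(L,\mu^2)=\Big(1,\frac{2\varepsilon}{\alpha}\Big)\ \text{ for R\'enyi DP},\qquad
(L,\mu^2)=\Big(\ln\frac1\delta,\ \frac{\varepsilon^2}{2\ln(1/\delta)}\Big)\ \text{ for $(\varepsilon,\delta)$-DP}.
\]

\begin{definition}[Compression regime]\label{def:regime}
The numbers $k$, $\varepsilon>0$ and $\alpha>1$ are fixed, $b,d\to\infty$, $\ln n=o(d)$, $\delta\le1/n$, and
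\[
\kappa:=L^2\max\Big\{\frac bd,\ \frac{d}{nb},\ \frac{dL\ln n}{n^2}\Big\}\to0 .
\]
For interactive protocols, $L^2\ln n\ll q\ll n$.
\end{definition}
Up to logarithms, this says that messages are short and that the mean of a cohort can be estimated with vanishing error. For example, it holds if $L$ is polylogarithmic in $d$, $n=d^{a}$ and $b=d^{a'}$, with $a>1/2$, $0<a'<1$ and $a+a'>1$. It implies $L^2/d\to0$ and $L^4/n\to0$. It places no restriction on $T$, $m$ or $A$.

\subsection{Matrix Mechanisms with a Bit Budget}
Let $\K_c$ be the set of positive semidefinite matrices indexed by $\T_c$ with diagonal entries at most $1$. These are the possible Gram matrices of a client's rows. Write $[X]_c$ for the principal submatrix of $X$ on $\T_c$. Define
\[
\Gamma=\inf\ \tr(A\Sigma A^\top),
\]
where the infimum is over $\Sigma\succ0$ and numbers $\beta_{c,t}>0$, $t\in\T_c$, such that
\begin{align}
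&\ip{K}{[\Sigma^{-1}]_c}\le\mu^2\quad\text{for all $c$ and all $K\in\K_c$},\tag{P}\label{eq:P}\\
&\Sigma\succeq D:=\diag\Big(\sum_{c:\,t\in\T_c}\frac1{\beta_{c,t}}\Big)_{t\in[T]},\qquad \sum_{t\in\T_c}\beta_{c,t}\le\beta\quad\text{for all $c$}.\tag{C}\label{eq:C}
\end{align}
This program is convex. If $\Sigma^{-1}=C^\top C$ and $A=BC$, the objective is $\|B\|_F^2$, constraint \eqref{eq:P} says $\|CG_i\|_F\le\mu$, and $\Sigma\succeq D$ says $\|CD^{1/2}\|_{\rm op}\le1$. For $\T_c=\{c\}$ it is the program in \eqref{eq:intro}.

\paragraph{Notation.}
Unmarked norms and inner products are Frobenius. Information is in nats, and $\bar b=b\ln2$. Matrices indexed by $\T_c$ are padded with zeros when needed. For a random matrix $X$ with $d$ columns, let
\[
\Err(X\mid Z)=\tfrac1d\,\E\big[(X-\E[X\mid Z])(X-\E[X\mid Z])^\top\big].
\]
Replacing $\E[X\mid Z]$ by another function of $Z$ can only increase this matrix in the semidefinite order.

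\section{Private Mean Estimation within One Cohort}\label{sec:cohort}
We first consider $n$ clients whose data share an unknown mean. Let $e_0,e_i,u_i\in\R^{k\times d}$ be independent standard Gaussian matrices, and set
\begin{equation}\label{eq:model}
\theta=\tau e_0,\qquad y_i=\theta+se_i,\qquad x_i=y_i+u_i\qquad(i\in[n]).
\end{equation}
The input of client $i$ is a fixed function of $x_i$. The scales satisfy
\begin{equation}\label{eq:scales}
s\to0,\qquad L\tau/s\to0,\qquad \tau^{-2}=o\big(\min\{nb/d,\ n^2/(dL)\}\big).
\end{equation}
One valid choice is $s^2=\kappa^{1/4}$ and $\tau^2=\kappa^{1/2}/L^2$. Let $\Pi$ consist of all seeds, server coins and uploads. In this section the output $O$ may take values in any standard Borel space.

\begin{theorem}\label{thm:cohort}
In the compression regime, every private one-way or $q$-interactive protocol satisfies
\[
\text{\rm(a)}\ \ \tr\Err(\theta\mid\Pi)^{-1}\le(1+o(1))\frac{n^2\beta}{d},\qquad
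\text{\rm(b)}\ \ \tr\Err(\theta\mid O)^{-1}\le(1+o(1))\frac{n^2\mu^2}{d}.
\]
The $o(1)$ terms are uniform over protocols.
\end{theorem}
The theorem bounds the total precision over all $k$ row directions, however unevenly a protocol distributes it. Repeated participation requires this form; a bound on the scalar MSE would not suffice.

The proof, in Appendix~\ref{app}, rests on three lemmas. Call $\Lambda=\diag(\lambda_1,\dots,\lambda_k)$ a \emph{weight} if $\lambda_j\ge0$ and $\sum_j\lambda_j^2=1$. The first lemma turns accuracy into correlation with an exactly Gaussian matrix.

\begin{lemma}\label{lem:finger}
Let $Z$ be a function of $x_1,\dots,x_n$ and independent randomness. Choose the row basis so that $\Err(\theta\mid Z)$ is diagonal; this preserves \eqref{eq:model}. There are a weight $\Lambda$ and a function $w=w(\theta,Z)$, standard Gaussian in $\R^{k\times d}$ and independent of $Z$, such that
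\[
\sum_{i=1}^n\E\ip{u_i}{\Lambda w}\ge d\Big(\sqrt{\tr\Err(\theta\mid Z)^{-1}}-\sqrt k/\tau\Big).
\]
\end{lemma}

The second lemma is where compression enters. The mean of a unit-variance Gaussian can be moved by $h$ at relative entropy cost $h^2/2$. The same is nearly true of the normalized inner product of two Gaussian matrices, provided that a variable carrying little information makes them independent.

\begin{lemma}\label{lem:tilt}
Let $(u,w,M)$ have law $\mathbb P$. Suppose that $u$ and $w$ are each standard Gaussian in $\R^{k\times d}$, are independent given $M$, and satisfy $I(u;M)+I(w;M)\le\eta d$. For a weight $\Lambda$, put
\[
\omega=\Lambda w/\|\Lambda w\|,\qquad S=\ip u\omega .
\]
For every $h>0$ there is a law $\mathbb P_h$ of $(u,w,M)$ such that, for all $a\in[0,1]$ and all events $F$ determined by $M$,
\begin{align}
D_{1+a}(\mathbb P_h\|\mathbb P)&\le(1+a)h^2/2,\label{eq:t1}\\
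\E_h[S1_F]&\ge\E[S1_F]+h\Big(\mathbb P(F)-3\sqrt{k\eta}-\sqrt{2k/d}-\frac{h^2}{2d}\Big),\label{eq:t2}\\
\E_h[S^21_F]&\le2\,\E[S^21_F]+4kh^2.\label{eq:t3}
\end{align}
\end{lemma}

Consequently, privacy allows $S$ no larger a mean than it allows a shifted Gaussian.

\begin{lemma}\label{lem:score}
In the setting of Lemma~\ref{lem:tilt} and the compression regime, suppose that $\eta L^2\to0$. If the law $P$ of $S$ and $Q=\N(0,1)$ satisfy the privacy inequality, then $\E S\le(1+o(1))\mu$.
\end{lemma}

\section{The Optimal Compressed Matrix Mechanism under Streaming DP}
We now turn to the full problem. Algorithm~\ref{alg} splits the noise covariance $\Sigma$ into two parts. The diagonal part $D$ is produced by compression, and the server supplies the rest.

The clients use the following fact \citep{li}. Given a law $Q$, two parties can share a seed containing a sequence of samples from $Q$, so that for any $P\ll Q$ the sender can select an index $j$ whose sample has law exactly $P$, with $\E\log_2j\le D_1(P\|Q)/\ln2+2$.

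\begin{algorithm}[h]
\caption{Simulated Gaussian Matrix Factorization}\label{alg}
\begin{algorithmic}
\State \textbf{Input:} $(\Sigma,\beta_{c,t})$ satisfying \eqref{eq:P} and \eqref{eq:C}, and a slack $\gamma\in(0,1)$.
\State The server draws $\Xi\in\R^{T\times d}$ with i.i.d.\ columns $\N(0,(1+\gamma)(\Sigma-D))$.
\For{$t=1,\dots,T$}
\For{each cohort $c$ active at $t$ and each client $i$ in it}
\State Let $\sigma^2=(1+\gamma)/(n\beta_{c,t})$, $P=\N(g_i^{(t)},\sigma^2\Id)$ and $Q=\N(0,\sigma^2\Id)$.
\State With a fresh seed, send the Elias delta code of the index of $\hat g_i^{(t)}\sim P$.
\EndFor
\State Set $\hat G^{(t)}=\sum_i\hat g_i^{(t)}+\Xi^{(t)}$ and publish row $t$ of $A\hat G$.
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:main}
Fix either privacy notion and either class of protocols. In the compression regime, the smallest MSE of a private protocol with budget $b$ is
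\[
(1+o(1))\,d\,\Gamma ,
\]
uniformly over $T$, $m$, the sets $\T_c$ and the workload $A$. It is attained by Algorithm~\ref{alg}, with $\gamma\to0$ slowly. That protocol is one-way, unbiased, and private for adaptive streams.
\end{theorem}

We note three consequences. First, the clients in Algorithm~\ref{alg} keep no state. Hence error feedback and joint coding of successive updates do not improve the leading term of the minimax error.

Second, compression limits the benefit of correlated noise. If $\Sigma\succeq D$ is feasible, then so is the diagonal matrix $\max\{1,\beta/\mu^2\}D$. For every workload, correlated noise therefore gains at most a factor $\max\{1,\beta/\mu^2\}$ over independent noise. It gains nothing when $b\le n\mu^2/(2\ln2)$.

Third, for a single sum ($T=m=1$, $A=1$) we get $\Gamma=\max\{\mu^{-2},\beta^{-1}\}$. The same $n\mu^2/(2\ln2)$ bits then suffice to match the Gaussian mechanism.

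\subsection{Proof of Theorem~\ref{thm:main}}
Fix $\gamma\in(0,1/2)$. We prove both bounds up to a factor $1+O(\gamma)+o(1)$.

\paragraph{Achievability.}
In round $t$, a client of cohort $c$ has $D_1(P\|Q)\le n\beta_{c,t}/(2+2\gamma)$. By \eqref{eq:C} and Jensen's inequality, its total expected length is at most $b/(1+\gamma)+O(k\log b)$, which is eventually at most $b$.

Given the past, each error $\hat g_i^{(t)}-g_i^{(t)}$ has law $\N(0,\sigma^2\Id)$ whatever the input. So the columns of $\hat G-G$ are i.i.d.\ $\N(0,(1+\gamma)\Sigma)$, as if drawn in advance, and the MSE is $(1+\gamma)d\tr(A\Sigma A^\top)$.

The views of $q$ clients are functions of their own seeds and inputs (take $q=0$ for one-way protocols). The remaining noise has covariance
\[
\Sigma'\succeq(1+\gamma)\big(\Sigma-\tfrac qnD\big)\succeq(1+\gamma/2)\Sigma .
\]
By \eqref{eq:P}, the adversary thus sees a post-processing of a Gaussian matrix mechanism with unit noise and squared sensitivity at most $\mu^2/(1+\gamma/2)$. That mechanism is $\rho$-zCDP with $\rho=\mu^2/(2+\gamma)$. Theorem~2.1 of \citet{denisov} states that a Gaussian matrix mechanism for a full-rank lower-triangular workload keeps its zCDP guarantee on adaptive streams. Finally, $\rho$-zCDP implies $(\alpha,\alpha\rho)$-R\'enyi DP and $(\rho+2\sqrt{\rho\ln(1/\delta)},\delta)$-DP \citep{bs}. In either case the parameter is eventually at most $\varepsilon$.

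\paragraph{Two hard Gram matrices per cohort.}
The inputs that are hardest to protect need not be the hardest to compress. The next lemma selects one Gram matrix for each purpose.

\begin{lemma}\label{lem:minimax}
There are $K_c,K_c'\in\K_c$ with the following property. Suppose that $N_c\succ0$ is indexed by $\T_c$, that $\Sigma\succeq\sum_cN_c$, and that for some $\lambda>0$ and all $c$,
\[
\ip{K_c}{[\Sigma^{-1}]_c}\le\lambda\mu^2,\qquad\ip{K'_c}{N_c^{-1}}\le\lambda\beta .
\]
Then $\tr(A\Sigma A^\top)\ge\Gamma/\lambda$.
\end{lemma}

\paragraph{The prior.}
Split cohort $c$ into a small group of $\lceil\gamma n\rceil$ clients and a large group with the rest. Give the small group the matrix $(1-\gamma)K_c+\gamma\Id$ and the large group the matrix $(1-\gamma)K_c'+\gamma\Id$. Write $n_\ell$ and $H_\ell$ for the size and matrix of group $\ell$.

Each group has an independent copy of \eqref{eq:model}, with $|\T_c|$ rows and mean $\theta_\ell$. Put $r=(1+\gamma)\sqrt{d(1+s^2+\tau^2)}$. The input $G_i$ is $H_\ell^{1/2}x_i/r$, with every row projected onto the unit ball. Let
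\[
\Theta_\ell=\frac{n_\ell}{r}H_\ell^{1/2}\theta_\ell,\qquad\Theta=\sum_\ell\Theta_\ell,\qquad\Sigma=\Err(\Theta\mid O).
\]
For each observation $Z$ used below,
\begin{equation}\label{eq:whiten}
\ip{H_\ell}{\Err(\Theta_\ell\mid Z)^{-1}}=\frac{r^2}{n_\ell^2}\,\tr\Err(\theta_\ell\mid Z)^{-1}.
\end{equation}

Theorem~\ref{thm:cohort} applies to each group. To see this, absorb the other groups into the server's coins and take the output to be $O_\ell=(O,(\theta_{\ell'})_{\ell'\ne\ell})$. Both privacy inequalities are preserved by mixing, so this is a private protocol of the same class. Definition~\ref{def:regime} and \eqref{eq:scales} are unaffected by a constant factor in $n$. Below, $\lambda=(1+o(1))(1+\gamma)^2/(1-\gamma)^2$.

\paragraph{The communication constraint.}
Given the seeds and coins, the inputs that produce a given transcript form a product set. The groups are therefore independent given $\Pi$. Let $N_c=\Err(\Theta_\ell\mid\Pi)$ for the large group $\ell$ of cohort $c$. Then
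\[
\Sigma\succeq\Err(\Theta\mid\Pi)=\sum_\ell\Err(\Theta_\ell\mid\Pi)\succeq\sum_cN_c\succ0 .
\]
Theorem~\ref{thm:cohort}(a) gives $\tr\Err(\theta_\ell\mid\Pi)^{-1}\le(1+o(1))2n_\ell\bar b/d$. Since $H_\ell\succeq(1-\gamma)K_c'$, identity \eqref{eq:whiten} yields $\ip{K_c'}{N_c^{-1}}\le\lambda\beta$.

\paragraph{The privacy constraint.}
Now let $\ell$ be the small group of cohort $c$, and let $E=\Theta-\E[\Theta\mid O]$. The observation $O_\ell$ determines $\Theta-\Theta_\ell$, and hence the rows of $E$ outside $\T_c$. Estimate $\Theta_\ell$ by linearly regressing the rows of $E$ in $\T_c$ on these known rows. The error covariance is a Schur complement of $\Sigma$, namely $([\Sigma^{-1}]_c)^{-1}$. It follows that
\[
[\Sigma^{-1}]_c\preceq\Err(\Theta_\ell\mid O_\ell)^{-1}.
\]
Theorem~\ref{thm:cohort}(b) and \eqref{eq:whiten} give $\ip{K_c}{[\Sigma^{-1}]_c}\le\lambda\mu^2$. By Lemma~\ref{lem:minimax},
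\begin{equation}\label{eq:bayes}
\E\|O-A\Theta\|^2\ge d\tr(A\Sigma A^\top)\ge d\,\Gamma/\lambda .
\end{equation}

\paragraph{Returning to the empirical sums.}
Write $G-\Theta=\sum_\ell\Delta_\ell$, with one term per group. The terms are independent, and they have mean zero by symmetry. Without the projections we would have $\E\|\Delta_\ell\|^2\le kn$. By Gaussian concentration, a projection moves a row by at most $(2/d)e^{-\gamma^2d/2}$ in mean square. Since $\ln n=o(d)$, eventually $\E\|\Delta_\ell\|^2\le3kn$.

Let $A_c$ consist of the columns of $A$ in $\T_c$. Constraint \eqref{eq:C} forces $\Gamma\ge\sum_c\|A_c\|^2/\beta$. Therefore
\[
\E\|A(G-\Theta)\|^2\le6kn\sum_c\|A_c\|^2\le12k\bar b\,\Gamma=o(d\,\Gamma).
\]
Together with \eqref{eq:bayes} and the triangle inequality, this gives $\E\|O-AG\|^2\ge(1-o(1))d\,\Gamma/\lambda$. Letting $\gamma\to0$ completes the proof.\qedwhite

\section{The Price of Compression}
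\subsection{Compared to the Uncompressed Matrix Mechanism}
Consider SGD for $k$ epochs in a fixed order. Here $A$ is the prefix-sum matrix, $T=km$, and $\T_c=\{c,c+m,\dots,c+(k-1)m\}$.

\begin{corollary}\label{cor:prefix}
In the compression regime, with $T\to\infty$, the minimax MSE per round and per coordinate is
\[
(1+o(1))\Big(\frac{k\ln^2T}{\pi^2\mu^2}+\frac{c_k\,nT}{2b\ln2}\Big),\qquad
c_k=\int_0^1\Big(\frac1k\sum_{j=0}^{k-1}\sqrt{j+x}\Big)^2dx .
\]
\end{corollary}
The first term is the error of the best uncompressed matrix mechanism. For one mean the optimum was the larger of the two costs. For prefix sums it is their sum, and the first term dominates if and only if $b\gg n\mu^2T/\ln^2T$. This is consistent with the experiments of \citet{chen24}, in which matrix mechanisms tolerated less compression than independent noise did.

\subsection{Compared to Unrestricted Communication}
One might expect the privacy constant in Theorem~\ref{thm:main} to hold with no bit budget at all. It does not.

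\begin{theorem}\label{thm:half}
Fix $\varepsilon>0$, and let $n\to\infty$ and $\ln(1/\delta)/\ln n\to\infty$. In every dimension $d$, there is an $(\varepsilon,\delta)$-DP mechanism for the sum of $n$ vectors in the unit ball with MSE at most $(1+o(1))\,d\ln(1/\delta)/\varepsilon^2$.
\end{theorem}
By Theorem~\ref{thm:main}, every protocol of either class has MSE at least $(2-o(1))\,d\ln(1/\delta)/\varepsilon^2$ in the compression regime. Both statements apply, for example, when $n=d^{0.6}$, $b=d^{0.99}$ and $\delta=e^{-\ln^2n}$. This budget is far above the $n\mu^2/(2\ln2)$ bits that match the Gaussian mechanism, and it still costs a factor of at least two.

\section{Conclusion}
For large cohorts and short messages, the best private streaming protocol is a Gaussian matrix mechanism whose covariance dominates a diagonal matrix set by the bit budget. One convex program gives both the factorization and the allocation of bits to rounds.

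The results are asymptotic and assume a bounded number of participations. The upper bound uses variable-length messages, and we do not claim that it or the mechanism of Theorem~\ref{thm:half} is computationally efficient. If neighbors may replace a client's input arbitrarily, the lower bound remains valid, but Algorithm~\ref{alg} needs $\mu/2$ in place of $\mu$. We leave the sharp constant for that relation open.

\appendix
\section{Proofs}\label{app}
\subsection{Proof of Lemma~\ref{lem:finger}}
Write $\Err(\theta\mid Z)=\diag(v_1,\dots,v_k)$ and $p=\tau^{-2}+n/(1+s^2)$. Given $(x^n,Z)$, the entries of $\theta$ are independent Gaussians of variance $1/p$, with mean $\bar\theta=\sum_ix_i/(p(1+s^2))$. Hence $v_j>0$, and the posterior of $\theta$ given $Z$ has a smooth positive density.

Order the entries row by row. For entry $l$, let $F_l$ and $f_l$ be the distribution function and density of $\theta_l$ given $(\theta_{<l},Z)$. Let $\Phi$ and $\varphi$ be their standard normal counterparts, and put $z_l=\Phi^{-1}(F_l(\theta_l))$. Then $z$ is standard Gaussian and independent of $Z$, and
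\[
\partial_lz_l:=\partial z_l/\partial\theta_l=f_l(\theta_l)/\varphi(z_l)>0 .
\]
The differential entropy of row $j$ of $\theta$, given $Z$ and the earlier rows, is at most $\frac d2\ln(2\pi ev_j)$. Jensen's inequality gives
\[
\frac1d\sum_{l\in\text{row }j}\E\,\partial_lz_l\ \ge\ \exp\Big(\frac1d\sum_{l\in\text{row }j}\E\ln\partial_lz_l\Big)\ \ge\ v_j^{-1/2}.
\]

Stein's identity, conditionally on $(x^n,Z,\theta_{<l})$, gives $\E\,\partial_lz_l=\E[p(\theta_l-\bar\theta_l)z_l]$. It applies because $z_l$ is square integrable, and is increasing and continuously differentiable in $\theta_l$. Moreover,
\[
p(\theta-\bar\theta)=\frac{\theta}{\tau^2}-\sum_i\frac{x_i-\theta}{1+s^2}=\frac\theta{\tau^2}-\sum_i\E[u_i\mid\theta,x^n,Z].
\]
Put $w=-z$. Since $|\E\,\theta_lz_l|\le\tau$, row $j$ contributes at least $d(v_j^{-1/2}-1/\tau)$ to $\sum_i\E\ip{u_i}{w}$. Take $\lambda_j$ proportional to $v_j^{-1/2}$ and use $\sum_j\lambda_j\le\sqrt k$.\qedwhite

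\subsection{Proof of Lemma~\ref{lem:tilt}}
We use Talagrand's inequality in the following form \citep{tal}. If $g$ is standard Gaussian, the increasing triangular (Knothe) map $\phi$ with $\phi(g)\sim\nu$ satisfies $\E\|\phi(g)-g\|^2\le2D_1(\nu\|\N(0,\Id))$. Let $\phi_M$ and $\psi_M$ be these maps for the laws of $u$ and $w$ given $M$. They are measurable in $M$, and
\begin{equation}\label{eq:tal}
\E\|\phi_M(g)-g\|^2\le2\eta d,\qquad\E\|\psi_M(g)-g\|^2\le2\eta d .
\end{equation}
Also, $\|\Lambda w\|^2$ has mean $d$ and variance at most $2d$, so
\begin{equation}\label{eq:norm}
\E\|\omega-\Lambda w/\sqrt d\|^2=\E\big(1-\|\Lambda w\|/\sqrt d\big)^2\le2/d .
\end{equation}

Define $\rho>0$ by $1-\rho^2=e^{-h^2/d}$. Then $h(1-h^2/(2d))\le\rho\sqrt d\le h$. Let $g,g'$ be standard Gaussian matrices, independent of $M$, whose corresponding entries form independent Gaussian pairs with correlation $\rho\lambda_j$ in row $j$. Let $\mathbb P_h$ be the law of $(\phi_M(g),\psi_M(g'),M)$. By conditional independence, $\rho=0$ would give $\mathbb P$.

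\paragraph{Divergence.}
For $a\in(0,1]$, the $(1+a)$-th moment of the likelihood ratio of $(g,g')$ against the independent pair is
\[
\prod_j\big[(1-\rho^2\lambda_j^2)^a(1-a^2\rho^2\lambda_j^2)\big]^{-d/2}\le(1-\rho^2)^{-d(a+a^2)/2}=e^{a(1+a)h^2/2}.
\]
Here we used $1-cx\ge(1-x)^c$ for $c\in[0,1]$. Data processing gives \eqref{eq:t1}, and $a\to0$ gives the case $a=0$.

\paragraph{Mean.}
For vector-valued functions $f,f'$ in Gaussian $L^2$, with Hermite coefficients $f_\nu,f'_\nu$,
\begin{equation}\label{eq:hermite}
\E\ip{f(g)}{f'(g')}=\sum_\nu\rho^{|\nu|}\lambda^\nu\ip{f_\nu}{f'_\nu},
\end{equation}
where $\lambda^\nu\in[0,1]$ is a product of $|\nu|$ of the $\lambda_j$. Let $\mathcal B(f,f')$ be the sum over $\nu\ne0$. It is bilinear, and $|\mathcal B(f,f')|\le\rho\|f\|_{L^2}\|f'\|_{L^2}$.

Put $\omega_M=\Lambda\psi_M/\|\Lambda\psi_M\|$ and $\omega^*(g)=\Lambda g/\sqrt d$. Then $\mathcal B(\mathrm{id},\omega^*)=\rho\sqrt d$, so
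\[
\mathcal B(\phi_M,\omega_M)\ge\rho\sqrt d-\rho\|\phi_M-\mathrm{id}\|_{L^2}-\rho\sqrt{kd}\,\|\omega_M-\omega^*\|_{L^2}.
\]
By \eqref{eq:tal} and \eqref{eq:norm}, the two norms have expectations at most $\sqrt{2\eta d}$ and $\sqrt{2\eta}+\sqrt{2/d}$. Since $\E_h[S1_F]-\E[S1_F]=\E[1_F\mathcal B(\phi_M,\omega_M)]$, this proves \eqref{eq:t2}.

\paragraph{Second moment.}
Apply \eqref{eq:hermite} to $\phi_M\otimes\phi_M$ and $\omega_M\otimes\omega_M$, once with $\rho$ and once with $-\rho$. Both expectations are expectations of squares, and the odd terms cancel in their sum. Thus
\[
\E_h[S^2\mid M]\le2\,\E[S^2\mid M]+2\rho^2\,\E[\|u\|^4\mid M]^{1/2}.
\]
Since $\E\|u\|^4\le3k^2d^2$ and $\rho^2d\le h^2$, this gives \eqref{eq:t3}.\qedwhite

\subsection{Proof of Lemma~\ref{lem:score}}
Let $\xi=\E S$. By \eqref{eq:t1} and the Donsker--Varadhan inequality,
\begin{equation}\label{eq:dv}
\E_hf\le h^2/2+\ln\E e^f .
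\end{equation}

\paragraph{R\'enyi DP.}
Take $h=(\alpha-1)\mu$ and $f=hS$. H\"older's inequality gives
\[
\ln\E e^{hS}\le\frac{\alpha-1}{\alpha}\varepsilon+\frac{\alpha h^2}{2(\alpha-1)}=h\mu+\frac{h^2}2 .
\]
By \eqref{eq:t2}, $\E_hS\ge\xi+h-o(1)$. Now \eqref{eq:dv} gives $\xi\le\mu+o(1)$.

\paragraph{$(\varepsilon,\delta)$-DP.}
Here $L\to\infty$. We first truncate $S$ on an event determined by $M$. Append to $M$ the matrices $\hat u=u+L^2e$ and $\hat\omega=\omega+L^2e'/\sqrt d$, where $e,e'$ are fresh standard Gaussians. Conditional independence is preserved. The information increases by at most $(k+1)d/(2L^4)$, so still $\eta L^2\to0$.

The variable $\hat S=\ip{\hat u}{\hat\omega}$ satisfies $\E(\hat S-S)^2\le3kL^8$. Let $F=\{|\hat S|\le L^6\}$. Then $\E[S^21_F]=O(L^{12})$. Privacy gives $\mathbb P(|S|>x)\le2e^{\varepsilon-x^2/2}+\delta$. Using this at $x=L$, together with Chebyshev's inequality, gives $\mathbb P(F^c)=O(L^{-4})$. Since $|S|\le\|u\|$,
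\[
\E[|S|1_{F^c}]\le L\,\mathbb P(F^c)+\int_L^\infty2e^{\varepsilon-x^2/2}dx+2\delta\sqrt{kd}+\E\big(\|u\|-2\sqrt{kd}\big)_+ .
\]
The last term is $O(d^{-1/2})$, and $\delta\sqrt{dL}\le\sqrt{dL}/n\to0$. So the right side is $o(L^{-1/2})$.

Fix $\gamma\in(0,1)$ and take $h^2=2(1-\gamma)L$. By \eqref{eq:t2} and \eqref{eq:t3},
\[
\E_h[S1_F]\ge\xi+h-o(L^{-1/2}),\qquad\E_h[S^21_F]=O(L^{12}).
\]

Let $U\subseteq\R$ be the positive set in the Hahn decomposition of $P-e^{\varepsilon+\gamma}Q$. Then $P\le e^{\varepsilon+\gamma}Q$ outside $U$. Privacy gives $P(U)\le e^{-\gamma}P(U)+\delta$, so $P(U)=O(\delta)$. By H\"older's inequality and \eqref{eq:t1},
\[
\mathbb P_h(S\in U)\le P(U)^{\gamma/(1+\gamma)}e^{\gamma h^2/2}=O\big(e^{-\gamma^3L/(1+\gamma)}\big).
\]
Let $F'=F\cap\{S\notin U\}$. By Cauchy--Schwarz, $\E_h[S1_{F'}]\ge\xi+h-o(L^{-1/2})$.

Finally, take $f=(hS-h^2/2-\varepsilon-\gamma)1_{F'}$. Then
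\[
\E e^f\le\mathbb P(F'^c)+\int e^{hx-h^2/2}\,Q(dx)=1+o(1).
\]
So \eqref{eq:dv} gives $h(\xi+h)-h^2/2-\varepsilon-\gamma\le h^2/2+o(1)$. Hence $\xi\le(\varepsilon+\gamma+o(1))/\sqrt{2(1-\gamma)L}$, and $\gamma$ was arbitrary.\qedwhite

\subsection{Proof of Theorem~\ref{thm:cohort}}
It suffices to treat an arbitrary sequence of protocols. Let $\Omega$ denote all seeds and server coins.

\paragraph{Structure of the transcript.}
Let $\mathcal X(V_i)$ be the set of values of $x_i$ on which client $i$, with the seed and downloads in $V_i$, would make the uploads in $V_i$. Given $\Pi$, the variables in \eqref{eq:model} have their prior law conditioned on $\bigcap_i\{x_i\in\mathcal X(V_i)\}$. This has two consequences:
\begin{itemize}
\item[(i)] The $u_i$ are independent given $(\theta,\Pi)$.
\item[(ii)] Given $(y_i,V_i)$, the matrix $u_i$ is independent of $(\theta,\Pi)$.
\end{itemize}
Given $\theta$, the pair $(y_i,u_i)$ is independent of $(\Omega,x_{-i})$. Given also $(\Omega,x_{-i})$, the transcript is determined by the uploads of client $i$, which form a prefix-free code. Hence
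\begin{equation}\label{eq:info}
I(y_i,u_i;\Pi\mid\theta)\le\bar b .
\end{equation}

\paragraph{Part (a).}
Let $\bar u_i=\E[u_i\mid\theta,\Pi]$. By (i), $\E\ip{\bar u_i}{\bar u_j}=\E\ip{u_i}{u_j}=0$ for $i\ne j$. A law with mean $v$ has relative entropy at least $\|v\|^2/2$ from the standard Gaussian, so \eqref{eq:info} gives $\E\|\bar u_i\|^2\le2\bar b$. Apply Lemma~\ref{lem:finger} with $Z=\Pi$:
\[
d\Big(\sqrt{\tr\Err(\theta\mid\Pi)^{-1}}-\sqrt k/\tau\Big)\le\E\Big\langle\sum_i\bar u_i,\ \Lambda w\Big\rangle\le\sqrt{2n\bar bd}.
\]
Since $2n\bar b=n^2\beta$, part (a) follows from \eqref{eq:scales}.

\paragraph{Part (b): choosing a coalition.}
For a one-way protocol, let $J=\emptyset$. For an interactive one, we may decrease $q$ so that $L^2\ln n\ll q\le L^2\ln n/\sqrt\kappa$. For any ordering $i_1,i_2,\dots$ of the clients,
\[
\sum_{j=1}^qI(\theta;V_{i_j}\mid O,V_{i_1},\dots,V_{i_{j-1}})\le I(\theta;x^n)\le\frac{kd}2\ln(1+n).
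\]
Averaging over orderings gives a fixed set $J$ with $|J|<q$ such that
\begin{equation}\label{eq:pin}
\frac1{n-|J|}\sum_{i\notin J}I(\theta;V_i\mid O,V_J)\le\frac{kd\ln(1+n)}{2q}=o(d/L^2).
\end{equation}

In both cases, apply Lemma~\ref{lem:finger} to $Z=(O,V_J)$, extending $w(\theta,\cdot)$ measurably to all possible observations. Put $\tilde w=\sqrt{1-1/n}\,w+e/\sqrt n$, with $e$ a fresh standard Gaussian. Let $\iota$ be an independent uniform client outside $J$, and define
\[
S=\ip{u_\iota}{\Lambda\tilde w}/\|\Lambda\tilde w\| .
\]
If the input of client $\iota$ is replaced by zero, the same formula has law exactly $\N(0,1)$, because $\tilde w$ is then independent of $u_\iota$. Given $\iota$, $e$ and the variables in \eqref{eq:model}, $S$ is a function of $Z$. By post-processing and mixing, the law of $S$ and $\N(0,1)$ satisfy the privacy inequality.

\paragraph{Part (b): the information condition.}
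Let $M_i=V_i$ in the one-way case and $M_i=(V_i,Z)$ in the interactive case. Put $M=(\iota,y_\iota,M_\iota)$. By (ii), $u_\iota$ and $\tilde w$ are independent given $M$. By \eqref{eq:info}, $I(u_\iota;M)\le\bar b$. For each $i$,
\[
I(\tilde w;y_i,M_i)\le I(\tilde w;M_i)+I(y_i;\theta,\Pi)\le I(\tilde w;M_i)+\frac{kd\tau^2}{2s^2}+\bar b .
\]
The last two terms are $o(d/L^2)$. It remains to bound the average of $I(\tilde w;M_i)$.

In the interactive case, $\tilde w$ is independent of $Z$. So $I(\tilde w;M_i)=I(\tilde w;V_i\mid Z)\le I(\theta;V_i\mid Z)$, and \eqref{eq:pin} applies.

In the one-way case, $\tilde w$ is independent of $R_0$, which is part of $Z$. So
\[
I(\tilde w;V_i)\le I(\theta;V_i\mid R_0)+I(\tilde w;V_i\mid\theta,R_0).
\]
The first term is at most $\bar b$. The views are independent given $(\theta,R_0)$, so the second terms sum to at most $I(\tilde w;\theta,\Pi)=I(\tilde w;w)=\frac{kd}2\ln n$. Their average is $o(d/L^2)$ because $L^4/n\to0$.

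In both cases Lemma~\ref{lem:score} applies, and $\E S\le(1+o(1))\mu$.

\paragraph{Part (b): the mean of the score.}
Let $n'=n-|J|=(1-o(1))n$. By Cauchy--Schwarz, the clients in $J$ contribute at most $d\sqrt{k|J|}$ to the sum in Lemma~\ref{lem:finger}. The average of the other $u_i$ has mean square norm $kd/n'$. Using \eqref{eq:norm},
\[
\E S\ge\frac{\sqrt{(1-1/n)d}}{n'}\Big(\sqrt{\tr\Err(\theta\mid Z)^{-1}}-\frac{\sqrt k}\tau-\sqrt{k|J|}\Big)-\sqrt{\frac{2k}{n'}} .
\]
The three subtracted terms each contribute $o(L^{-1/2})=o(\mu)$. This follows from \eqref{eq:scales}, from $d|J|L/n^2\le\sqrt\kappa$, and from $L/n\to0$, respectively. Since $\Err(\theta\mid O)\succeq\Err(\theta\mid Z)$, part (b) follows.\qedwhite

\subsection{Proof of Lemma~\ref{lem:minimax}}
Let $\mathcal S$ be the nonempty convex set of tuples $(\Sigma,(N_c)_c)$ with $N_c\succ0$, $\Sigma\succeq\sum_cN_c$ and $\tr(A\Sigma A^\top)<\Gamma$. Let $\mathcal Z$ be the compact convex set of tuples $(p_cK_c,p'_cK'_c)_c$, where $(p_c,p_c')_c$ is a probability vector and $K_c,K'_c\in\K_c$. The function
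\[
\Psi=\sum_c\Big(\ip{p_cK_c}{[\Sigma^{-1}]_c}/\mu^2+\ip{p'_cK_c'}{N_c^{-1}}/\beta\Big)
\]
is continuous, linear on $\mathcal Z$, and convex on $\mathcal S$.

We claim that $\max_{\mathcal Z}\Psi>1$ at every point of $\mathcal S$. Otherwise \eqref{eq:P} holds, and $\max_{K\in\K_c}\ip K{N_c^{-1}}\le\beta$ for all $c$. Semidefinite duality then gives a diagonal matrix $\diag(\beta_{c,t})_t\succeq N_c^{-1}$ of trace at most $\beta$. So \eqref{eq:C} holds too, which contradicts $\tr(A\Sigma A^\top)<\Gamma$.

By Sion's minimax theorem, one point of $\mathcal Z$ has $\Psi\ge1$ on all of $\mathcal S$. Take its matrices $K_c,K'_c$. If $(\Sigma,(N_c)_c)$ satisfies the hypotheses of the lemma, multiplying it by any $\lambda'>\lambda$ makes $\Psi<1$. The multiple is therefore outside $\mathcal S$, which means $\lambda'\tr(A\Sigma A^\top)\ge\Gamma$.\qedwhite

\subsection{Proof of Corollary~\ref{cor:prefix}}
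Let $W=A^\top A$, so that $W_{tt}=T-t+1$. For $X\succeq0$, put $\chi(X)=\sum_c(\sum_{t\in\T_c}\sqrt{X_{tt}})^2$. By Cauchy--Schwarz, the minimum of $\tr(XD)$ over the allocations in \eqref{eq:C} is $\chi(X)/\beta$. A Riemann sum gives $\chi(W)=(1+o(1))c_kT^2$.

\paragraph{Upper bound.}
We use the square-root factorization, as in \citet{huu}. The matrix $C=A^{1/2}$ is lower-triangular Toeplitz, with decreasing coefficients $a_0=1$ and $a_j=\binom{2j}j4^{-j}\le(\pi j)^{-1/2}$. Its columns have squared norm at most $\ln T/\pi+O(1)$. Two columns at distance at least $m$ have inner product at most $a_m\sum_{j<T}a_j=O(\sqrt k)$. So \eqref{eq:P} holds for
\[
\Sigma_0=\frac{k\ln T/\pi+O(1)}{\mu^2}\,(C^\top C)^{-1},
\]
and $\tr(W\Sigma_0)\le(1+o(1))kT\ln^2T/(\pi\mu)^2$. With the best allocation, $\Sigma_0+D$ is feasible and gives the claimed upper bound on $\Gamma/T$.

\paragraph{Lower bound.}
The $j$-th singular value of $A$ is $(2\sin\frac{(2j-1)\pi}{4T+2})^{-1}$ \citep{huu}. It lies between $\frac{2T+1}{(2j-1)\pi}$ and $\frac{2T+1}{2(2j-1)}$. Write $W=W_1+W_2$, where $W_1$ is the spectral part with $j\le\ln T$. Then $\tr W_2=o(T^2)$ and $\tr W_2^{1/2}\ge(1-o(1))T\ln T/\pi$.

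Let $\Sigma$ be feasible. By \eqref{eq:C}, $\tr(W_1\Sigma)\ge\chi(W_1)/\beta$, and Minkowski's inequality gives
\[
\sqrt{\chi(W_1)}\ge\sqrt{\chi(W)}-\sqrt{k\tr W_2}=(1-o(1))\sqrt{c_k}\,T .
\]
Taking $K=\Id$ in \eqref{eq:P} gives $\tr\Sigma^{-1}\le m\mu^2$. Hence
\[
\tr(W_2\Sigma)\ge\frac{(\tr W_2^{1/2})^2}{\tr\Sigma^{-1}}\ge(1-o(1))\frac{kT\ln^2T}{\pi^2\mu^2}.
\]
Add the two bounds and apply Theorem~\ref{thm:main}.\qedwhite

\subsection{Proof of Theorem~\ref{thm:half}}
We start from a Gaussian mechanism with too little noise and modify its tails in the directions of the data. Fix $\gamma\in(0,1)$, let $L=\ln(1/\delta)$, and put
\[
\varepsilon_0=(1-\gamma)\varepsilon,\quad\ell=\Big\lceil\frac{(1+\gamma)L}{\varepsilon_0}\Big\rceil,\quad\sigma^2=\frac{(1+\gamma)\ell}{\varepsilon_0},\quad\delta_0=\frac{\delta}{2ne^{\varepsilon}},\quad\nu=\frac{2\sqrt{\ln n}}\sigma .
\]
Then $\nu\to0$ and $\ln(1/\delta_0)=(1+o(1))L$. So eventually
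\begin{equation}\label{eq:slack}
2\sigma^2(\varepsilon_0-\nu)\ge2\ell+1,\qquad\ln(1/\delta_0)+\nu\ell\le(\varepsilon_0-\nu)\ell .
\end{equation}

\paragraph{The mechanism.}
Let the data be $g_1,\dots,g_n$, and let $X=\{i:g_i\ne0\}$. Neighbors correspond to $X$ and $X-i$. For $E\subseteq X$, let $g_E=\sum_{i\in E}g_i$, let $p_E$ be the density of $\N(g_E,\sigma^2\Id)$, and let $q_E(y)=\sum_{j\in E}p_E(y-\ell g_j)$. Define, pointwise and recursively,
\[
r_E=\min\Big\{p_E,\ \min_{i\in E}e^{\varepsilon_0}(r_{E-i}+\delta_0q_{E-i})\Big\},\qquad
f_X=\max_{E\subseteq X}e^{-\varepsilon_0|X\setminus E|}\,r_E .
\]
The second operation is the usual Lipschitz envelope, applied to log-densities. The mechanism samples from $f_X/\int f_X$. Note that $r_X\le f_X\le\bar p_X:=\max_{E\subseteq X}e^{-\varepsilon_0|X\setminus E|}p_E$.

\paragraph{The mass is at most $1+o(1)$.}
For a finite set $U\subset\R^d$ and a standard Gaussian $e$, the Wills functional inequality \citep{vitale} states that
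\[
\E\exp\max_{v\in U}\big(\ip ev-\|v\|^2/2\big)\le\exp\E\max_{v\in U}\ip ev .
\]
Apply it to $U=\{-g_R/\sigma:R\subseteq X,\ |R|\le h\}$. The expected maximum is at most $h\sqrt{2\ln(n+1)}/\sigma\le\nu h$, so
\begin{equation}\label{eq:wills}
\int\max_{|R|\le h}p_{X\setminus R}\le e^{\nu h}.
\end{equation}
Since $e^{-\varepsilon_0|R|}=(1-e^{-\varepsilon_0})\sum_{h\ge|R|}e^{-\varepsilon_0h}$, we get
\[
\int\bar p_X\le\frac{1-e^{-\varepsilon_0}}{1-e^{\nu-\varepsilon_0}}=1+o(1).
\]

\paragraph{The mass is at least $1-2/n$.}
Call $y$ typical if $|\ip{y-g_X}{g_i}|\le\nu\sigma^2$ for all $i$. Under $p_X$ this has probability at least $1-2/n$. We show that $r_X(y)=p_X(y)$ for typical $y$.

Unrolling the recursion gives distinct indices $i_1,\dots,i_h$ such that, with $E_j=X\setminus\{i_1,\dots,i_j\}$,
\[
r_X(y)=e^{\varepsilon_0h}p_{E_h}(y)+\delta_0\sum_{j=1}^he^{\varepsilon_0j}q_{E_j}(y).
\]
Suppose that $r_X(y)<p_X(y)$. Then every term is smaller than $p_X(y)$. Write $v_j=g_{i_1}+\dots+g_{i_j}$. Compare the Gaussian densities using typicality and \eqref{eq:slack}, keeping only the summand $i_{j+1}$ of $q_{E_j}$. This gives
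\begin{equation}\label{eq:path}
\|v_h\|^2>(2\ell+1)h,\qquad\|v_j-\ell g_{i_{j+1}}\|^2>(2\ell+1)(j-\ell)\quad(\ell\le j<h).
\end{equation}
The first inequality forces $h>\ell$.

We claim that $\|v_j\|^2\le\ell^2+(2\ell+1)(j-\ell)$ for $\ell\le j\le h$. This is clear for $j=\ell$. If it holds for some $j<h$, then \eqref{eq:path} gives
\[
2\ell\ip{v_j}{g_{i_{j+1}}}\le\|v_j\|^2+\ell^2-\|v_j-\ell g_{i_{j+1}}\|^2\le2\ell^2 .
\]
So $\|v_{j+1}\|^2\le\|v_j\|^2+2\ell+1$, and the claim follows. At $j=h$ it contradicts the first inequality in \eqref{eq:path}.

\paragraph{Privacy.}
The definitions give $f_{X-i}\le e^{\varepsilon_0}f_X$. Treating $E\ni i$ and $E\not\ni i$ separately, they also give
\[
f_X(y)\le e^{\varepsilon_0}f_{X-i}(y)+e^{\varepsilon_0}\delta_0\sum_{j\in X-i}\bar p_{X-i}(y-\ell g_j).
\]
The last term has integral at most $(1+o(1))\delta/2$. All normalizing constants are $1+o(1)$, uniformly in the data and the dimension. So the mechanism is eventually $(\varepsilon,\delta)$-DP.

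\paragraph{Accuracy.}
Write $z=y-g_X$, and let $R(y)=X\setminus E$ for a maximizer $E$ in $\bar p_X(y)$. Almost everywhere, $\nabla\ln\bar p_X=-(z+g_R)/\sigma^2$. The function $\bar p_X$ is Lipschitz and decays rapidly, so integration by parts gives
\[
\int\ip z{z+g_R}\,\bar p_X=d\sigma^2\int\bar p_X .
\]
By \eqref{eq:wills}, $\int\|g_R\|^2\bar p_X\le\sum_hh^2e^{(\nu-\varepsilon_0)h}=O(1)$. Since $\sigma\to\infty$, Cauchy--Schwarz yields $\int\|z\|^2\bar p_X\le(1+o(1))d\sigma^2$. As $f_X\le\bar p_X$, the MSE is at most $(1+o(1))d\sigma^2$. Letting $\gamma\to0$ slowly completes the proof.\qedwhite

\end{document}
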